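# Solution selection and critical learning rate of one-pass SGD in overparameterized quadratic networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-pass stochastic gradient descent (SGD) for a student with $p$ quadratic hidden units and a teacher with $p^*\le p$ orthonormal units, in input dimension $N\to\infty$. Bocchi et al. argued that, at vanishing learning rate, the dynamics selects the zero-loss solution closest to its starting point. We find the solution selected by the discrete algorithm at constant learning rate $\eta$. It is the polar factor of $\rho_0+\sigma Z/\sqrt N$, where $\rho_0$ is the initial overlap, $Z$ is an independent Gaussian matrix and $\sigma$ is explicit. From a random start, the closest solution is therefore selected if and only if $\eta\to0$. We also obtain the exact constant in the $N\log N$ sample complexity, and prove that zero loss is never reached above $\eta_c=pp^*/(4p^*+8)$. The convergence results cover every $\eta<\eta_c$ when $p^*=1$ or $p^*\ge200$, and every $\eta<\eta_c/4$ for the remaining teacher widths.

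## 1 Introduction

Consider a two-layer network with quadratic activation, trained on the square loss with labels from a narrower network of the same kind. The students with zero loss form a manifold, and two questions arise:

1. **Selection.** At which point of this manifold does SGD end?
2. **Learning rate.** For which learning rates does it get there?

Bocchi, Regimbeau, Lucibello, Saglietti and Cammarota [1] address the first question through the order-parameter ODEs of online learning [2, 3], in the gradient-flow limit. Under a closure assumption, they show that the polar factor of the student–teacher overlap is conserved, and conclude that the closest solution is selected. They explore the second question numerically.

For $p^*=1$, Tan and Vershynin [4] proved convergence of online SGD in $O(N\log N)$ steps for the amplitude loss. They stressed that drift and noise have the same size at a random start. Ben Arous, Gheissari and Jagannath [5] obtained diffusion limits near fixed points over bounded times. Arnaboldi et al. [6] computed escape times for weights on the sphere, with stochastic corrections. For one student unit, their ODE gives the necessary condition $\eta<1/12$ in our units.

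For $p^*>1$, Martin, Bach and Biroli [7] solved the population gradient flow for the predictor and proved its convergence. Ben Arous, Erdogdu, Vural and Wu [8] proved scaling laws for SGD on the Stiefel manifold, with growing widths and steps polylogarithmically smaller than $1/N$. Cheng [9] studied selection among interpolating predictors under full-batch descent. These works do not identify the limiting weights of SGD.

Here we first prove the statement of [1] for the ODEs, with no closure assumption and at finite learning rate (Theorem 1). We then follow SGD itself for all time and obtain the law of its limit (Theorem 2). Finally, we show that the threshold $\eta_c$ cannot be exceeded (Theorem 5).

The principle that small noise near an unstable point acts as a random initial condition is classical [10, 11]. Related analyses of online PCA appear in [12, 13]. A comment left in the TeX file of [1] also proposes comparing the initial overlap with the finite-$N$ noise. The new ingredients are a global Lyapunov function for the finite-$\eta$ equations and a sharp analysis near the degenerate solution manifold.

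## 2 The model

Write $r=p^*$, $a=1/r$ and $b=1+2a$. The widths $p\ge r$ are fixed, and $|\cdot|$ is the Euclidean or Frobenius norm. Take the teacher directions as the first $r$ axes, and split a standard Gaussian input as $x=(u,v)\in\mathbb R^r\times\mathbb R^{N-r}$. The teacher and student outputs are
$$y=a|u|^2,\qquad \hat y=|\lambda|^2,\qquad \lambda=Wx,\qquad W=(M,V)\in\mathbb R^{p\times N}.$$
Set $Q=WW^T$, $T=\operatorname{tr}Q$ and $e=1-T$. Our $W$ is the weight matrix of [1] divided by $\sqrt{pN}$, so the overlaps of [1] are $\rho=\sqrt p\,M$ and $pQ$.

The error is $\Delta=y-\hat y=x^TEx$, where $E=(aI_r\oplus0)-W^TW$. The population risk is
$$\mathcal R=\mathbb E\Delta^2=e^2+2|E|^2=e^2+2a-4a|M|^2+2|Q|^2.\tag{1}$$
It vanishes exactly at the points $W_S=(\sqrt a\,S,0)$ with $S^TS=I_r$. Since $|W-W_S|^2=T+1-2\sqrt a\langle M,S\rangle$, the solution closest to $W$ is given, when $\rho$ has rank $r$, by
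$$S=\operatorname{pol}(\rho):=\rho(\rho^T\rho)^{-1/2}.$$

## 3 Online learning

The update of [1] with learning rate $\eta$ reads
$$W_{n+1}=W_n+h\,\Delta\,\lambda x^T,\qquad h=\gamma/N,\qquad \gamma=4\eta/p,\tag{2}$$
with a fresh input at each step. In the time $t=nh$, the ODEs for $X=(M,Q)$ are
$$\dot M=(b-T-2Q)M,\qquad \dot Q=F(M,Q):=W\big[2eI+4E+\gamma(\mathcal RI+4eE+8E^2)\big]W^T.\tag{3}$$
The map $F$ is polynomial in $Q$, affine in $MM^T$ and independent of $N$. Gradient flow is the case $\gamma=0$. Define
$$\eta_c=\frac{pr}{4(r+2)},\qquad \theta=\frac{\eta}{\eta_c}=\gamma b,\qquad 
\eta_0=\begin{cases}\eta_c&\text{if } r=1\text{ or }r\ge200,\\ \eta_c/4&\text{otherwise.}\end{cases}$$

**Initialization.** We assume that $W_0$ is independent of the data and that, for some positive $\epsilon_N\to0$,
$$pQ_0\to I_p\ \text{ in probability},\qquad \rho_0/\epsilon_N\Rightarrow G,\qquad \operatorname{rank}G=r\ \text{ almost surely}.\tag{4}$$
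A *random start* means independent $\mathcal N(0,1/(pN))$ entries, or uniformly random orthogonal rows of squared norm $1/p$. In both cases $\epsilon_N=N^{-1/2}$ and $G$ is a standard Gaussian matrix.

## 4 Results

### 4.1 From the plateau to the selected solution

**Norm learning and the plateau.** Let $\eta<\eta_c$. The ODEs have the solution $M=0$, $Q=q(t)I$ with $q(0)=1/p$. The variable $z=(p+2)q$ obeys
$$\dot z=z\varphi(z),\qquad \varphi(z)=2(1-z)+\gamma\kappa(z),\qquad \kappa(z)=(1-z)^2+2a+\frac{2z^2}{p+2}.\tag{5}$$
It converges to the unique zero $\bar z$ of $\varphi$ in $[1,b)$. Along this solution, a small overlap is multiplied by
$$\Lambda(t)=\exp\int_0^t(b-z(s))\,ds\sim\Lambda_\infty\exp(\omega t),\qquad \omega=b-\bar z>0.$$
The noise collected on the plateau is measured by
$$\sigma^2=\gamma\int_0^\infty\big[\kappa(z)+4a(b-z)\big]\frac{z(t)}{z(0)}\,\frac{dt}{\Lambda(t)^2}.\tag{6}$$
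Put $\theta_-=\frac\gamma2\big(1+\frac r{p+2}\big)$ and $\theta_+=\frac\theta2\big(1+\frac{r+2}{p+2}\big)\le\theta$. Appendix A.3 shows that
$$2a(1-\theta_+)\le\omega\le2a(1-\theta_-),\qquad 
\frac{\theta_-}{1-\theta_-}\le\sigma^2\le\frac{\theta_+}{1-\theta_+}+2a\theta.\tag{7}$$

**The limit of the ODEs.**

**Theorem 1.** *Let $0\le\eta<\eta_0$. The solutions of (3) with $Q(0)=I/p\succeq M(0)M(0)^T$ exist for all time and are uniformly bounded. If $M(0)$ has rank $r$, then $\operatorname{pol}(M(t))$ is constant, and $X(t)$ converges to the order parameters of the closest solution. Moreover,*
$$\int_t^\infty\mathcal R(X(s))\,ds\le C\big(1+|\log\det M(t)^TM(t)|\big).\tag{8}$$

**The limit of SGD.**

**Theorem 2.** *Assume (4), and let the learning rates $\eta_N>0$ converge to a limit in $[0,\eta_0)$. There are random $p\times r$ matrices $Z_N$ with $(\rho_0/\epsilon_N,Z_N)\Rightarrow(G,Z)$, where $Z$ is standard Gaussian and independent of $G$, such that the following holds. Evaluate (3) and (6) at $\eta_N$, and set*
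$$\hat\rho=\rho_0+\sigma Z_N/\sqrt N.$$

*(a) With probability tending to one, $W_n$ converges as $n\to\infty$ to a zero-loss solution $W_{S_\infty}$. Moreover, $S_\infty-\operatorname{pol}(\hat\rho)\to0$ in probability.*

*(b) If $\hat X$ solves (3) from $(\hat\rho/\sqrt p,\,I/p)$, then $\sup_{n\ge0}|X_n-\hat X(nh)|\to0$ in probability.*

**Corollary 3.** *In this setting, $S_\infty-\operatorname{pol}(\rho_0)\to0$ in probability if and only if $\eta_N/(N\epsilon_N^2)\to0$. For a random start and fixed $\eta\in(0,\eta_0)$,*
$$\big(\operatorname{pol}(\rho_0),\,S_\infty\big)\Rightarrow\big(\operatorname{pol}(G),\,\operatorname{pol}(G+\sigma Z)\big).$$
*The two limits differ almost surely if $p\ge2$, and with probability $\arctan(\sigma)/\pi$ if $p=1$.*

For the simulations in [1], where $p=6$, $r=3$ and $\eta=0.01$, (7) gives $0.06<\sigma<0.13$. The effect is small there, but it does not disappear as $N$ grows.

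**Time of escape.**

**Corollary 4.** *Take a random start and fixed $\eta\in(0,\eta_0)$. For $0<\varepsilon\le a$, the first step with $\mathcal R\le\varepsilon$ is*
$$n=\frac{N}{2\gamma\omega}\big(\log N+O_{\mathbb P}(1)\big).$$
*For small fixed $\vartheta>0$, the first step $n_\vartheta$ with $|\rho|\ge\vartheta$ satisfies, with probability tending to one,*
$$\Big|\frac{\gamma\omega\, n_\vartheta}{N}-\log\frac{\vartheta}{\Lambda_\infty|\hat\rho|}\Big|\le C\vartheta^2 .$$
*Here $N|\hat\rho|^2\Rightarrow(1+\sigma^2)\chi^2_{pr}$.*

At finite learning rate, overparameterization thus changes the escape exponent. Let $p,r\to\infty$ at fixed ratio, after $N\to\infty$. By (7), the best rate is $\gamma\sim p/(p+r)$, for which $1/(2\gamma\omega)\sim\frac r2(1+r/p)$ and $\sigma\to1$. At this rate, noise and initialization contribute equally to the selected solution.

### 4.2 Stability of the solution manifold

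**Theorem 5.** *Let $p\ge r\ge1$ and $\eta>\eta_c$. For all $N\ge N_0(p,r,\eta)$ and every $W_0$ with positive risk, $\mathbb P(\mathcal R(W_n)\to0)=0$.*

Hence $\eta_c$ is the exact critical learning rate for every $p\ge r$ when $r=1$ or $r\ge200$.

## 5 Discussion

The conservation law of [1] survives the finite-$\eta$ terms of the ODEs. For SGD, however, the conserved matrix takes its final value only after the overlap has outgrown the noise. The resulting rule is to select the solution closest to a Gaussian perturbation of the initial overlap.

For $2\le r<200$, convergence with $\eta_c/4\le\eta<\eta_c$ remains open. The restriction enters only through Theorem 1, and the constants $4$ and $200$ are not optimized. We also do not treat $\eta=\eta_c$, non-orthonormal teachers, or widths that grow with $N$.

## Appendix

Constants $c,C>0$ may depend on $p$ and $r$, but never on $N$. In A.2–A.5 they are uniform for $\eta$ in a compact subset of $[0,\eta_0)$. A dot denotes the derivative along (3), and $\mathbb E_n$ is expectation given the first $n$ steps.

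### A.1 Dynamical equations

Wick's formula gives
$$\mathbb E[\Delta xx^T]=eI+2E,\qquad \mathbb E[\Delta^2xx^T]=\mathcal RI+4eE+8E^2.\tag{9}$$
The increments of $M$ and $Q$ are $h\Delta\lambda u^T$ and $(2h\Delta+h^2\Delta^2|x|^2)\lambda\lambda^T$. Since $\Delta^2\lambda\lambda^T$ is homogeneous of degree six in $x$, the factor $|x|^2$ multiplies its mean by $N+6$. The mean increment is therefore $h$ times the field (3), with $\gamma$ replaced by $\gamma+6h$.

Gaussian hypercontractivity gives $\|\Delta\|_{L^k}\le C_k\sqrt{\mathcal R}$. For $X_n$ in a bounded set, Hölder's inequality and Taylor's formula then give, conditionally on the past,
$$\|X_{n+1}-X_n\|_{L^k}\le C_kh\sqrt{\mathcal R_n},\qquad 
\mathbb E_nf(X_{n+1})=f(X_n)+h\dot f(X_n)+O(h^2\mathcal R_n).\tag{10}$$
Here $f$ is a polynomial or has bounded second derivatives.

We will use Nagumo's criterion: a closed convex polyhedron is forward invariant under a smooth field that nowhere points outward across a face.

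### A.2 Convergence of the ODEs: proof of Theorem 1

**Diagonal form.** The system (3) is equivariant under $(M,Q)\mapsto(O_1MO_2,O_1QO_1^T)$ for orthogonal $O_1,O_2$. Since $Q(0)$ is scalar, we may take $M(0)$ diagonal with entries $m_i\ge0$. The field is tangent to the space of diagonal pairs, so $M(t)$ and $Q(t)=\operatorname{diag}(q_i)$ stay diagonal. Each $m_i$ solves a linear equation and keeps its sign. In the full-rank case, $\operatorname{pol}(M(t))$ is therefore constant.

For $i\le r$ put $s_i=m_i^2$ and $a_i=a$. For $i>r$ put $s_i=a_i=0$. Define
$$P_i=q_i-s_i,\qquad \xi_i=q_i-a_i,\qquad g_i=e-2\xi_i,\qquad \nu_i=1+\gamma(e+2a-4q_i).$$
Since $\sum_i\xi_i=-e$, we have
$$K:=e^2+2\sum_i\xi_i^2=-\sum_i\xi_ig_i,\qquad \mathcal R=K+4a\sum_{i\le r}P_i.\tag{11}$$
The equations are $\dot s_i=2s_ig_i$ and, in three equivalent forms,
$$\dot q_i=2q_i(e-2q_i)+4as_i+\gamma\,\mathbb E[\Delta^2\lambda_i^2],\tag{12}$$
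$$\dot q_i=2q_i(e-2q_i)(1-2\gamma q_i)+\gamma\mathcal Rq_i+4as_i\nu_i,\tag{13}$$
$$\dot q_i=2q_ig_i(1-2\gamma\xi_i)+\gamma\mathcal Rq_i-4a_iP_i\nu_i.\tag{14}$$
To pass between them, use
$$\mathbb E[\Delta^2\lambda_i^2]=\mathcal Rq_i+4e(as_i-q_i^2)+8(a^2s_i-2aq_is_i+q_i^3),$$
which follows from (9).

By (12), $\dot P_i=(2e-4q_i)P_i+\gamma\mathbb E[\Delta^2\lambda_i^2]$. Hence $0\le s_i\le q_i$ is preserved. Also $q_i$ stays positive, because $|\dot q_i|\le Cq_i$ on bounded sets.

We will show that the solution is bounded and construct a function $\Phi$ with
$$\dot\Phi\le-c\mathcal R,\qquad \Phi=-C'\sum_{i\le r}\log s_i+O(1),\qquad c\le C'\le C.\tag{15}$$
Such a $\Phi$ is bounded below, so (8) follows. Since $\mathcal R$ is Lipschitz in time, it tends to zero. Then (11) gives $q_i\to a_i$ and $s_i\to a_i$, which proves the theorem. The boundedness arguments below do not use the rank of $M(0)$.

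**One teacher unit.** Let $r=1$, so $\gamma<1/3$. By uniqueness, $q_2=\dots=q_p$. If $p=1$, set $q_2=0$. Then $g_1=3-3q_1-(p-1)q_2$.

The initial point lies in the region $\{g_1\ge0,\ q_2\le q_1\}$. In this region $q_1\le1$, $q_2\le3/4$ and $\nu_1=1+\gamma(g_1-2q_1)\ge1/3$. On the face $q_2=q_1$, (13) gives $\dot q_1-\dot q_2=4s_1\nu_1\ge0$. Throughout the region, (11) and (14) give
$$-\dot g_1=3\gamma\mathcal R-3\nu_1(\mathcal R-K)-2(1-2\gamma q_2)K+O(g_1)\le-(1-3\gamma)\mathcal R+Cg_1.$$
The region is therefore invariant, and $\Phi=-g_1-\frac C2\log s_1$ satisfies (15).

**A bound on the total norm.** Now let $r\ge2$ and $q_{\max}=\max_iq_i$. We have
$$\dot T=2\mathbb E[\Delta y]-2\mathcal R+\gamma\mathbb E[\Delta^2\hat y],\qquad \mathbb E[\Delta y]=e+2a(1-|M|^2)\le b-T.$$
By (9) and $|Q|^2\le Tq_{\max}$,
$$\mathbb E[\Delta^2\hat y]\le T\mathcal R+4|e||E|\sqrt{Tq_{\max}}+8q_{\max}|E|^2\le2Te^2+2(T+6q_{\max})|E|^2.$$
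Consequently,
$$T\le b\ \text{ and }\ \theta+6\gamma q_{\max}\le2\quad\Longrightarrow\quad\dot T\le2(b-T).\tag{16}$$
If $\theta<1/4$, the second hypothesis follows from the first. Since $T(0)=1$, we obtain $T<b$ and $\gamma q_{\max}\le\theta$ for all time.

**Wide teachers.** Let $r\ge200$ and $1/4\le\theta<1$. We show that $T<b$ and $\gamma q_{\max}\le1/6$ for all time. Put
$$\pi_i=q_i/T,\qquad \Sigma=\sum_i\pi_i^2,\qquad \zeta_i=s_i/q_i,\qquad \zeta=\max_i\zeta_i\le1,\qquad \Psi=\gamma\Sigma+a\zeta^2.$$
Initially $\Psi\le2a$. Work on the maximal interval where $T<b$ and $\Psi<5a$. There
$$(\gamma q_{\max})^2\le\gamma^2T^2\Sigma\le5ab<1/36,$$
so by (16) the norm $T$ cannot reach $b$ in finite time.

By (12), $\dot T\ge2T(1-T-2T\Sigma)$. Hence $T\ge(1+10a/\gamma)^{-1}$, where $10a/\gamma\le40ab\le0.202$. It follows that
$$T^2\ge\tfrac23,\qquad \gamma/T\le1.05,\qquad -2a\le\gamma e\le10a,\qquad 0\le\nu_i\le1.06.$$

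By (13), $\dot q_i/q_i=2e+\gamma\mathcal R+\phi(q_i)+4a\zeta_i\nu_i$, where $\phi(q)=-4(1+\gamma e)q+8\gamma q^2$. On $[0,q_{\max}]$ we have $\phi'\le-4(1-2a-\frac23)\le-1.28$.

Take covariances over an index drawn with probabilities $\pi_i$, and let $w^2=\operatorname{Var}(\pi_i)$. The variable $4a\zeta_i\nu_i$ lies in $[0,4.24a\zeta]$, so its standard deviation is at most $2.12a\zeta$. Therefore
$$\gamma\dot\Sigma=2\gamma\operatorname{Cov}\big(\pi_i,\ \phi(q_i)+4a\zeta_i\nu_i\big)\le\gamma\big(-2.56\,Tw^2+4.24\,a\zeta w\big)\le2a^2\zeta^2,\tag{17}$$
where the last step maximizes over $w$.

Next, (12) gives $\dot\zeta_i=\zeta_i[4a(1-\zeta_i)-\gamma\kappa_i]$, with $\kappa_i=\mathbb E[\Delta^2\lambda_i^2]/q_i$. If $o_i$ is the unit vector along row $i$ of $W$, then
$$\kappa_i=\mathcal R+4e\,o_i^TEo_i+8|Eo_i|^2\ge\mathcal R-\tfrac12e^2\ge2T^2\Sigma-4aT\zeta.$$
As $\gamma T\le1$, this gives $\dot\zeta\le\zeta(4a-2T^2\gamma\Sigma)$ almost everywhere.

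Whenever $\Psi\ge19a/4$, we have $\gamma\Sigma\ge15a/4$ and so $\dot\zeta\le-a\zeta$. With (17), this yields $\dot\Psi\le0$. Thus $\Psi\le19a/4$ throughout, and the interval is $[0,\infty)$.

**The Lyapunov function.** For $r\ge2$, let $\alpha=a\gamma=\theta/(r+2)$ and $\beta=1-6\alpha$. In both of the cases above, $\alpha\le1/16$. Define
$$\Phi=\sum_{i\le r}\big[q_i-4\alpha s_i-a(1-4\alpha)\log s_i\big]+\beta\sum_{i>r}q_i.$$
For $i\le r$ we have $\nu_i=1-\theta+\gamma T+2\gamma g_i$. By (14), the derivative of the $i$-th bracket is
$$(2\beta-4\gamma\xi_i)\xi_ig_i+\gamma\mathcal Rq_i-4aP_i(1-\theta+\gamma T).$$
For $i>r$ we have $\beta\dot q_i=\beta(2-4\gamma\xi_i)\xi_ig_i+\beta\gamma\mathcal Rq_i$. Summing and using (11),
$$\dot\Phi\le-(2\beta-\gamma T)K-(1-\theta)(\mathcal R-K)-4\gamma\sum_{i\le r}g_i\xi_i^2-4\gamma\beta\sum_{i>r}g_i\xi_i^2.$$
Since $T\le b$, we have $-g_i\le2q_i$ for $i\le r$, and $-g_i\le2a+2q_i$ for $i>r$. Also $\sum\xi_i^2\le K/2$. So, if $\gamma q_{\max}\le\bar u$,
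$$\dot\Phi\le-k_0K-(1-\theta)(\mathcal R-K),\qquad k_0=2\beta-\theta-4\max\{\bar u,\ \beta(\alpha+\bar u)\}.$$

If $\theta<1/4$, take $\bar u=\theta$. Then $k_0$ is the smaller of
$$2-\theta\Big(5+\frac{12}{r+2}\Big)>0\qquad\text{and}\qquad 2\beta(1-2\alpha-2\theta)-\theta\ge\frac7{32}.$$
If $r\ge200$ and $1/4\le\theta<1$, take $\bar u=1/6$. Then $k_0\ge\frac13-16\alpha>\frac14$. This proves (15). ∎

### A.3 The plateau

Setting $s_i=0$ and $q_i=q$ in (13) gives (5), with $z(0)=1+2/p\in[1,b]$. On $[1,b]$, the function $\gamma\kappa$ increases from $4a\theta_-$ to $4a\theta_+$.

The function $\varphi$ is convex, with $\varphi(1)\ge0$ and $\varphi(b)=-4a(1-\theta_+)<0$. It therefore has one zero $\bar z\in[1,b)$. Every secant slope from $\bar z$ within $[1,b]$ is at most $\varphi(b)/(b-\bar z)\le-2(1-\theta_+)$. So $z$ stays in $[1,b]$ and converges exponentially to $\bar z$, with $\varphi'(\bar z)\le-c$. In particular, $\Lambda$ is nondecreasing and $\Lambda(t)\asymp\exp(\omega t)$.

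The bounds (7) follow from the three identities
$$\omega=2a-\tfrac12\gamma\kappa(\bar z),\qquad \frac d{dt}\log\frac{z}{\Lambda^2}=-4a+\gamma\kappa(z),\qquad\int_0^\infty\frac{b-z}{\Lambda^2}\,dt=\frac12.$$

Write $J=Q-q(t)I$ and $\ell(J)=(\operatorname{tr}J)I+2J$. Then
$$\dot M=(b-z)M-\ell(J)M.\tag{18}$$
Let $\mathcal A(t)$ be the derivative of $F$ in $Q$ at $(0,q(t)I)$. By equivariance it can be computed from (13). It multiplies scalar matrices by $\varphi+z\varphi'$ and traceless matrices by $\varphi+2q\varphi'$. It is thus self-adjoint, with eigenvalues at most $-c+C\exp(-ct)$. On bounded sets,
$$F(X)-F(X')=\mathcal A(t)(J-J')+O\big((|J|+|J'|+|M'|^2)|J-J'|+(|M|+|M'|)|M-M'|\big).\tag{19}$$

**Lemma 6.** *For a solution as in Theorem 1, of any rank, put $w(t)=|M(0)|\Lambda(t)$. For all $t\ge0$,*
$$|M(t)|\le Cw(t),\qquad|J(t)|\le Cw(t)^2,\qquad m_i(t)=m_i(0)\Lambda(t)\exp\big(O(w(t)^2)\big).$$

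*Proof.* Suppose that $|M|\le2w$ and that $|J|$ is below a small constant up to time $t$. Then (19), with $X'=(0,qI)$, gives
$$\frac d{dt}|J|\le\big(-c/2+C\exp(-ct)\big)|J|+Cw^2.$$
Hence $|J(t)|\le Cw(t)^2$. Since $\int_0^tw^2\le Cw(t)^2$, equation (18) gives the formula for $m_i$. These conclusions strictly improve the hypotheses as long as $w\le w_0$, for a small constant $w_0$. The lemma follows in that range by continuity.

When $w>w_0$, the first two bounds follow from boundedness. The third again follows from the second and (18). ∎

### A.4 Near the zero-loss manifold

Let $P=VV^T=Q-MM^T$ and $\tau=\operatorname{tr}P$. Define
$$D=aI_r-M^TM,\qquad \Gamma=eI_r+2D,\qquad Y=\operatorname{tr}(M^TPM)=|M^TV|^2.$$
Then $e=\operatorname{tr}D-\tau$. From (1), (3) and (9),
$$\mathcal R=e^2+2|D|^2+4Y+2|P|^2=\langle D,\Gamma\rangle-e\tau+4Y+2|P|^2,\tag{20}$$
$$\dot M=M\Gamma-2PM,\qquad\dot P=2eP-2(QP+PQ)+\gamma\mathbb E[\Delta^2\lambda\lambda^T],\tag{21}$$
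$$\mathbb E[\Delta^2y]=\mathcal R+8aY+4a\langle D,\Gamma\rangle.\tag{22}$$
Note also that $\tau\le C\sqrt{\mathcal R}$ and $|PM|\le\sqrt{\tau Y}\le C\mathcal R^{3/4}$.

**Lemma 7.** *For every $\varepsilon>0$ there are $\varepsilon',h_0>0$ with the following property. If $h\le h_0$ and $\mathcal R(W_0)\le\varepsilon'$, then with probability at least $1-\varepsilon$, the sequence $W_n$ converges to a zero-loss solution and $\sup_n|X_n-X_0|\le\varepsilon$. Likewise, a solution from Theorem 1 moves by at most $\varepsilon$ after any time at which its risk is at most $\varepsilon'$.*

*Proof.* We have $\operatorname{tr}(QP)=Y+|P|^2$ and $\mathbb E[\Delta^2\hat y]=\mathbb E[\Delta^2y]+O(\mathcal R^{3/2})$. For $\mathcal R\le1$, (20)–(22) give
$$\dot\tau=-(2-\gamma)\mathcal R+(4+8a\gamma)Y+(2+4a\gamma)\langle D,\Gamma\rangle+O(\mathcal R^{3/2}).$$
Since $4Y\le\mathcal R$,
$$\dot\tau\le-(1-\theta)\mathcal R+C|\Gamma|\sqrt{\mathcal R}+C\mathcal R^{3/2}.$$
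Also $\dot D=-2a\Gamma+O(\mathcal R)$ and $\dot\tau=O(\mathcal R)$. Hence $\dot\Gamma=-2a(\operatorname{tr}\Gamma)I-4a\Gamma+O(\mathcal R)$, and
$$\frac d{dt}|\Gamma|^2\le-8a|\Gamma|^2+C\mathcal R^{3/2}.$$

Let $U=\tau+C_1|\Gamma|^2$ with $C_1$ large. The identity $\operatorname{tr}\Gamma=(r+2)e+2\tau$ shows that $\mathcal R\le CU$ when $U\le1$. Conversely, $U\le C\sqrt{\mathcal R}$ when $\mathcal R\le1$. By Young's inequality, $\dot U\le-c\mathcal R$ on $\{U\le u_0\}$ for every sufficiently small $u_0$.

Stop SGD when $U_n>u_0$. By (10), before stopping, $\mathbb E_nU_{n+1}\le U_n-ch\mathcal R_n$. As in Łojasiewicz's argument, we pass to a concave function of $U$. Jensen's inequality and $U\le C\sqrt{\mathcal R}$ give
$$\mathbb E_n\sqrt{U_{n+1}}\le\sqrt{U_n}-ch\mathcal R_n^{3/4}.$$
The probability of ever stopping is therefore at most $U_0/u_0$. Summing over the steps before stopping,
$$\mathbb E\sum_nh\mathcal R_n^{3/4}\le C\sqrt{U_0}.\tag{23}$$
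In particular, $\mathcal R_n\to0$ almost surely on the event of never stopping.

Let $f$ be smooth, compactly supported and equal to $\operatorname{pol}$ near $\{M:M^TM=aI\}$. Since $\Gamma$ is a polynomial in $M^TM$, the direction $M\Gamma$ does not change the polar factor. Thus $|\dot f|\le C|PM|\le C\mathcal R^{3/4}$.

By (10) and (23), the stopped process $f(M_n)-f(M_0)$ is the sum of two terms. One has expected total variation at most $C\sqrt{U_0}$. The other is a martingale of variance at most $Ch\sqrt{U_0}$. Both converge almost surely, and their suprema tend to zero in probability as $U_0\to0$.

Finally, $M=\operatorname{pol}(M)(aI-D)^{1/2}$, $Q=MM^T+P$ and $|V|^2=\tau$. Choosing first $u_0$ and then $\varepsilon'$ small proves the claim for SGD. The same differential inequalities, with no martingale term, prove it for the ODE. ∎

### A.5 Proof of Theorem 2 and its corollaries

Put $\delta=\epsilon_N+\sqrt h$ and $\mu_n=\delta\Lambda(nh)$, and define $t_N$ by $\delta\Lambda(t_N)=1$. Then $t_N=\omega^{-1}\log(1/\delta)+O(1)\le C\log(1/h)$.

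Let $C_0$ bound the solutions in Theorem 1, and let $n_0$ be the first step with $|X_n|>C_0+1$. The martingale differences
$$(H^M_{n+1},H^Q_{n+1})=h^{-1}(X_{n+1}-\mathbb E_nX_{n+1})\mathbf 1_{n<n_0}$$
have bounded conditional moments by (10). Define
$$B_n=\frac{M_n}{\mu_n},\qquad \Xi_n=\sum_{k>n}\frac{hH_k^M}{\mu_k},\qquad \mathcal N_n=\sum_{k\le n}hH^Q_k,\qquad Z_N=\frac{\sqrt{pN}}{\sigma}\,\delta\,\Xi_0.$$
With this choice, $\hat M(0)=M_0+\delta\Xi_0$. Hatted quantities with index $n$ refer to $\hat X(nh)$.

**Step 1: comparison up to time $t_N+L$.** Fix $L\ge0$. Doob's inequality gives $\mathbb E\sup_{k\ge n}|\Xi_k|^2\le Ch/\mu_n^2$. As $h\le\delta^2$, the quantity $|B_0|+\sup_n|\Xi_n|$ is tight. Applying the same bound on each unit time interval, and Doob's inequality to $\mathcal N$,
$$\mathbb E\max_{nh\le t_N+L}\big(\mu_n^2|\Xi_n|^2+|\mathcal N_n|^2\big)\le Ch(t_N+L+1).$$
So for large $A$ and $N$, with probability as close to one as we wish,
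$$|B_0|+\sup_n|\Xi_n|\le A,\qquad \mu_n|\Xi_n|+|\mathcal N_n|\le h^{1/3}\quad\text{for }nh\le t_N+L.$$
We argue pathwise on this event, with constants depending on $A$ and $L$. For large $N$, Theorem 1 applies to $\hat X$. Lemma 6 gives $|\hat B_n|\le C$ and $|\hat J_n|\le C\mu_n^2$. Also $\mu_n\le C$ in this time range.

For $n<n_0$, the mean increments computed in A.1, together with (18), give
$$B_{n+1}+\Xi_{n+1}=B_n+\Xi_n-h\ell(J_n)B_n+O(h^2|B_n|),$$
$$Q_{n+1}-\mathcal N_{n+1}=Q_n-\mathcal N_n+hF(X_n)+O(h^2).$$
The hatted quantities satisfy the same recursions without $\Xi$ and $\mathcal N$. Put
$$d_n=|B_n+\Xi_n-\hat B_n|,\qquad d_n'=|Q_n-\mathcal N_n-\hat Q_n|.$$
Then $d_0=0$, $d_0'=|Q_0-I/p|$, and
$$|M_n-\hat M_n|\le\mu_nd_n+h^{1/3},\qquad|Q_n-\hat Q_n|\le d_n'+h^{1/3}.$$

Fix a small $\iota>0$. As long as $d_n+d_n'\le\iota$, we have $n<n_0$ and $|B_n|\le C$. Set $\psi_n=\exp(-cnh)+\mu_n^2$. Subtracting the recursions and using (19),
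$$d_{n+1}\le d_n+Ch\big(d_n'+\psi_nd_n+h^{1/3}\big),$$
$$d'_{n+1}\le d'_n+h(-c+C\iota+C\psi_n)d_n'+Ch\big(\psi_nd_n+h^{1/3}\big).$$
Here $C$ does not depend on $\iota$. Choose $\iota$ with $C\iota\le c/2$, and set $\bar d_n=d_n+(2C/c)d_n'$. Then
$$\bar d_{n+1}\le(1+C'h\psi_n)\bar d_n+C'h^{4/3}.$$
The sum $\sum h\psi_n$ over this time range is bounded. Hence $\bar d_n\le C\big(d_0'+h^{1/3}(t_N+L)\big)$, which tends to zero in probability. By induction, the level $\iota$ is then never reached. We conclude that
$$\max_{nh\le t_N+L}|X_n-\hat X(nh)|\to0\quad\text{in probability}.\tag{24}$$

**Step 2: the law of $Z_N$.** We have
$$Z_N=\sqrt{p\gamma/\sigma^2}\,\sum_{k\ge1}\frac{\sqrt h\,H_k^M}{\Lambda(kh)}.$$
By (6), $\sigma^2/\gamma$ converges to a positive limit $\varsigma^2$, also when $\gamma\to0$.

Before $n_0$, the conditional covariance of $H^M_{n+1}$ is that of $\Delta\lambda u^T$, a polynomial function of $X_n$. At $X=(0,qI)$, sign symmetry makes the entries of $\Delta\lambda u^T$ centred and uncorrelated. Weighting a $\chi^2$ variable by one of its squared coordinates adds two degrees of freedom. Thus, with independent $\chi^2$ variables,
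$$\mathbb E[\Delta^2\lambda_k^2u_l^2]=q\,\mathbb E\big(a\chi^2_{r+2}-q\chi^2_{p+2}\big)^2=q\,[\kappa(z)+4a(b-z)].$$

By (24) and Lemma 6, $X_n-(0,q(nh)I)\to0$ in probability, uniformly on bounded time intervals. Times beyond $t$ contribute at most $C\exp(-ct)$ to the variance. Since $pq=z/z(0)$, formula (6) shows that the total conditional covariance of $Z_N$ tends to the identity in probability. The fourth moments of the summands add up to $O(h)$, which gives the Lindeberg condition. These are the hypotheses of the martingale central limit theorem [14, Corollary 3.1], so $Z_N\Rightarrow Z$.

This argument applies to every deterministic sequence of initial points with $pQ_0\to I$ and $M_0=O(\delta)$. The conditional law of $Z_N$ given $W_0$ therefore converges in probability to that of $Z$. This gives joint convergence, with $Z$ independent of $G$.

**Step 3: all later times.** Along any subsequence on which $\epsilon_N/\delta\to s\in[0,1]$,
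$$\hat\rho/\delta\Rightarrow sG+(1-s)\varsigma Z.\tag{25}$$
This limit has rank $r$ almost surely. So for large $A$ and $N$, the singular values of $\hat B_0$ lie in $[1/A,A]$ with probability close to one. On that event, Lemma 6 gives $\hat m_i(t_N)\ge c(A)$, and (8) gives $\int_{t_N}^\infty\mathcal R(\hat X)\,dt\le C(A)$.

Fix $\varepsilon>0$ and take $\varepsilon'$ from Lemma 7. Choose $L$ so large that $\mathcal R(\hat X)\le\varepsilon'/4$ somewhere in $[t_N,t_N+L]$. Let $n_1$ be the first step with $\mathcal R_n\le\varepsilon'/2$. By (24), outside a further event of vanishing probability, $n_1h\le t_N+L$ and $\mathcal R(\hat X(n_1h))\le\varepsilon'$.

Apply Lemma 7 to SGD at the stopping time $n_1$, and pathwise to $\hat X$. Except with probability $\varepsilon$, SGD converges to a zero-loss solution, and neither path moves by more than $\varepsilon$ afterwards. Letting $N\to\infty$, then $\varepsilon\to0$ and $A\to\infty$, proves (b) and the convergence in (a). Theorem 1 identifies the limit. ∎

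**Proof of Corollary 3.** The condition $\eta_N/(N\epsilon_N^2)\to0$ says that $s=1$ along every subsequence in (25). In that case Theorem 2(a) gives the closest solution.

If $s<1$, the limit in (25) has a positive density given $G$. Its polar factor then differs from $\operatorname{pol}(G)$ with positive probability. For $p\ge2$ this probability is one, because each fibre of $\operatorname{pol}$ has dimension $r(r+1)/2<pr$.

For a random start and fixed $\eta$, we have $\sqrt N\hat\rho\Rightarrow G+\sigma Z$. When $p=1$, rotational invariance of $(G,Z)$ gives the probability $\arctan(\sigma)/\pi$ of opposite signs. ∎

**Proof of Corollary 4.** Here $t_N=(2\omega)^{-1}\log N+O(1)$, and Step 3 gives the upper bound on $n$. By (1), $\mathcal R\le a$ forces $|M|\ge1/2$. Lemma 6 and Theorem 2(b) then give the lower bound.

For the second claim, put $w=|\hat\rho|\Lambda(t)$. By Lemma 6, $\sqrt p\,|\hat M(t)|=w\exp(O(w^2))$. This is below $\vartheta-\vartheta^3$ while $w\le\vartheta-C\vartheta^3$, and above $\vartheta+\vartheta^3$ when $w=\vartheta+C\vartheta^3$. By Theorem 2(b), SGD first crosses the level $\vartheta$ between these two times. Both times diverge, so the claim follows from $\Lambda(t)\sim\Lambda_\infty\exp(\omega t)$. ∎

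### A.6 Instability above the threshold: proof of Theorem 5

We use the notation of A.4. Now $\gamma>1/b$, and constants may depend on $\gamma$.

**Drift.** For $\mathcal R\le1$ we have $\operatorname{tr}(M^TQPM)=aY+O(\mathcal R^{3/2})$. Also $M^T\lambda=au+O(\sqrt{\mathcal R})$ in every $L^k$. So (21) gives
$$\dot Y=-4aY+\gamma a\,\mathbb E[\Delta^2y]+O(\mathcal R^{3/2}).$$
Since $4a\langle D,\Gamma\rangle=8a|D+eI/4|^2-e^2/2$, equations (20) and (22) give $\mathbb E[\Delta^2y]\ge\max\{4bY,\ \mathcal R/2\}$. Hence
$$\dot Y\ge\tfrac a2(\gamma-1/b)\mathcal R-C\mathcal R^{3/2}\ge c\mathcal R\qquad\text{when }\mathcal R\le\varepsilon_0,$$
for a small constant $\varepsilon_0$.

**Increments.** The quantities $e,D,P$ are $O(\sqrt{\mathcal R})$, and their increments are $O(h\sqrt{\mathcal R})$ in every $L^k$. Up to $O(h^2\mathcal R)$, the increment of $Y$ is
$$2h\Delta\,\lambda^TPMu+2h\Delta\,(M^T\lambda)\cdot(M^TVv)+h^2\Delta^2|v|^2|M^T\lambda|^2.$$
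Each term is $O(h\mathcal R)$ in $L^4$, because $|M^TV|^2=Y\le\mathcal R$. By (20), the increment of $\mathcal R$ is also $O(h\mathcal R)$ in $L^4$.

Take $\tilde Y=Y+\iota\mathcal R$ with $\iota>0$ small, so that $\tilde Y\asymp\mathcal R$. By (10), for small $h$ and $0<\mathcal R_n\le\varepsilon_0$, the ratio $\varrho=\tilde Y_{n+1}/\tilde Y_n$ satisfies
$$\mathbb E_n\varrho\ge1+ch,\qquad \mathbb E_n(\varrho-1)^4\le Ch^4.$$

**A supermartingale.** The Carbery–Wright inequality [15, Theorem 8] states that a nonzero polynomial $f$ of degree at most $d$ in a Gaussian vector of any dimension satisfies $\mathbb P(|f|\le s\,\mathbb E|f|)\le Cd\,s^{1/d}$. The ratio $\varrho$ is a nonnegative polynomial of degree at most 16 in $x$. Hence $\mathbb E_n\varrho^{-1/32}\le C$.

For $k=1/64$ and all $\varrho>0$,
$$\varrho^{-k}\le1-k(\varrho-1)+C(\varrho-1)^2(1+\varrho^{-k}).$$
By Cauchy–Schwarz, $\mathbb E_n\varrho^{-k}\le1-ckh+Ch^2\le1$ once $N$ is large.

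The risk stays positive almost surely, since $\mathcal R_{n+1}$ is a polynomial in $x$ that equals $\mathcal R_n$ at $x=0$. Start at any step $j$, and stop when $\mathcal R_n>\varepsilon_0$. Conditionally on $W_j$, the stopped process $\tilde Y_n^{-k}$ is a nonnegative supermartingale, so it is almost surely bounded.

If $\mathcal R_n\to0$, then for some $j$ this process is never stopped and tends to infinity. A union over $j$ shows that this event has probability zero. ∎
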